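# CONVERGENCE OF THE INTERIOR LINEARIZATION METHOD ON COMPACT TAME PROBLEMS WITHOUT A CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

The interior linearization (moving balls) method is studied for non-convex problems with Lipschitz gradients. The admissible set is compact, and both it and the objective function are semialgebraic or, more generally, tame. Under the usual restriction on the step, every trajectory from an admissible point is shown to have finite length and to converge to a Fritz John point. No constraint qualification or bound on the Lagrange multipliers is assumed. For polynomial data and small enough steps, the length is bounded independently of the coefficients, with the exact order in the degree. For semialgebraic or analytic data and a strictly admissible start, a variant with a shrinking margin converges at a power rate to a point where the Kuhn–Tucker conditions hold asymptotically.

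## 1. STATEMENT OF THE PROBLEM

We study the non-linear programming problem

$$\min\{f(x):x\in\Omega\},\qquad \Omega=\{x\in Q: g_i(x)\le0,\ i=1,\dots,m\}.\tag{1.1}$$

Throughout, $Q\subset\mathbb R^n$ is convex and compact. (If $Q$ is unbounded, a bounded trajectory can be treated by intersecting $Q$ with a large ball.) We write $f_0=f$ and $f_i=g_i$. Except in Section 5, these functions are continuously differentiable near $Q$, and their gradients are Lipschitz on $Q$ with positive constants $L_0,\dots,L_m$. We put $L=\max_iL_i$. The functions need not be convex.

For $x\in Q$ and $\alpha>0$, introduce the quadratic models

$$F_i(z)=f_i(x)+\langle\nabla f_i(x),z-x\rangle+\frac{|z-x|^2}{2\alpha},\qquad i=0,\dots,m.$$

On $Q$ they satisfy

$$\frac{1-\alpha L_i}{2\alpha}|z-x|^2\le F_i(z)-f_i(z)\le\frac{1+\alpha L_i}{2\alpha}|z-x|^2.\tag{1.2}$$

The interior linearization step projects a gradient step onto the intersection of $Q$ with $m$ balls:

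$$x^+=\pi_{S(x)}\bigl(x-\alpha\nabla f(x)\bigr),\qquad S(x)=\{z\in Q:F_i(z)\le0,\ i=1,\dots,m\}.\tag{1.3}$$

Equivalently, $x^+$ minimizes $F_0$ on $S(x)$.

Antipin [1] proved the convergence of the continuous and iterative processes generated by (1.3) under three hypotheses: convexity, Slater's condition, and boundedness of the Lagrange multipliers of the auxiliary problems. Auslender, Shefi and Teboulle [2] studied the same construction, under the name of moving balls, for non-convex problems. Bolte and Pauwels [3] proved that bounded trajectories converge when the data are semialgebraic and the Mangasarian–Fromovitz constraint qualification holds. Theirs is the result closest to ours. The later analyses [4, 5] also use this qualification to bound the multipliers. Without it, results on limit points and approximate stationarity are available for related methods [6], but they do not give convergence of the whole trajectory.

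The qualification fails in natural problems, for instance in structural design with vanishing constraints [7]. The usual proofs then break down. They bound a stationarity residual by a constant times the step length, and this constant grows with the multipliers.

We show that convergence does not depend on any such bound. A set or function is called *tame* if it is definable in a fixed o-minimal structure on the real field [8]. Semialgebraic data are tame, as are analytic functions restricted to compact semialgebraic sets. Some hypothesis of this kind is needed, since bounded gradient trajectories of infinitely differentiable functions may fail to converge [9].

A point $x^*\in\Omega$ is a *Fritz John point* if there are $\lambda_0,\dots,\lambda_m\ge0$ with sum one such that

$$\Bigl\langle\sum_{i=0}^m\lambda_i\nabla f_i(x^*),z-x^*\Bigr\rangle\ge0\quad\forall z\in Q,\qquad \lambda_ig_i(x^*)=0,\quad i=1,\dots,m.\tag{1.4}$$

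If $\lambda_0>0$, these are the Kuhn–Tucker conditions.

In Sections 2 and 3 we obtain finite length and convergence to a Fritz John point when $\Omega$ and $f$ are tame. The functions $g_i$ describing $\Omega$ need not be tame. For polynomial data we also bound the length explicitly. In a degenerate problem a Fritz John point may be far from stationary, and Section 4 gives a remedy for semialgebraic or analytic data. Section 5 extends the finite length theorem to other strongly convex interior approximations, including non-smooth ones.

## 2. THE CONTINUOUS PROCESS

The continuous process of [1] is

$$dx/dt+x=x^+,\qquad x(0)=x^0\in\Omega.\tag{2.1}$$

By a solution we mean a locally absolutely continuous curve in $Q$, defined for $t\ge0$, along which $S(x)\neq\varnothing$ and (2.1) holds almost everywhere. Uniqueness will not be needed.

We first derive some relations for a single step. They hold for every $x\in\Omega$ and every $\alpha>0$. Since $x\in S(x)$ and $F_0$ is strongly convex, the predicted decrease satisfies

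$$\Delta(x):=f(x)-F_0(x^+)\ge\frac{|x^+-x|^2}{2\alpha}.\tag{2.2}$$

Now consider the function

$$\Psi(z)=\max\{F_0(z)-F_0(x^+),\ F_1(z),\dots,F_m(z)\}.$$

It is non-negative on $Q$: the first entry is non-negative on $S(x)$, and one of the others is positive outside $S(x)$. It also vanishes at $x^+$. Every entry is strongly convex with modulus $1/\alpha$, and hence so is $\Psi$. Together with (1.2), this gives, for $z\in Q$,

$$\frac{|z-x^+|^2}{2\alpha}\le\Psi(z)\le\max\{f(z)-F_0(x^+),\,g_1(z),\dots,g_m(z)\}+\frac{1+\alpha L}{2\alpha}|z-x|^2.$$

Write $\Omega(t)=\{z\in\Omega:f(z)\le t\}$. We have obtained

$$|x^+-z|\le\sqrt{1+\alpha L}\,|x-z|\qquad\forall z\in\Omega\bigl(f(x)-\Delta(x)\bigr).\tag{2.3}$$

For convex data the factor can be replaced by one. Thus (2.3) is the non-convex counterpart of the monotonicity of the distance to a solution used in [1]. The triangle inequality now yields

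$$|x^+-x|\le\kappa\,\operatorname{dist}\bigl(x,\Omega(f(x)-\Delta(x))\bigr),\qquad\kappa=1+\sqrt{1+\alpha L},\tag{2.4}$$

where the distance to the empty set is infinite.

Up to the factor $\kappa$, the step is therefore no longer than the shortest displacement within $\Omega$ that achieves the predicted decrease. Neither the multipliers nor the gradients of the constraints occur in (2.4). The question of convergence is reduced to the motion of the sets $\Omega(t)$, whose connection with the Kurdyka–Łojasiewicz inequality is known from [10].

Finally, the optimality condition for the minimum of $\Psi$ provides $\lambda_0,\dots,\lambda_m\ge0$ with sum one such that

$$\Bigl\langle\sum_{i=0}^m\lambda_i\nabla f_i(x)+\frac{x^+-x}{\alpha},z-x^+\Bigr\rangle\ge0\quad\forall z\in Q,\qquad\lambda_iF_i(x^+)=0,\quad i\ge1.\tag{2.5}$$

**Theorem 1.** *Let $\Omega$ and the restriction of $f$ to $\Omega$ be tame, and let $\alpha>0$ be arbitrary. Then every solution of* (2.1) *stays in $\Omega$, satisfies $\int_0^\infty|\dot x|\,dt<\infty$, and converges to a Fritz John point of problem* (1.1).

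Appendix 1 contains the proof.

## 3. THE ITERATIVE PROCESS

We turn to the process

$$x^{k+1}=\pi_{S(x^k)}\bigl(x^k-\alpha\nabla f(x^k)\bigr),\qquad x^0\in\Omega,\tag{3.1}$$

with

$$\alpha<2/L_0,\qquad\alpha\le1/L_i,\quad i=1,\dots,m.\tag{3.2}$$

This includes the whole range of steps allowed in [1]. By (1.2) we have $S(x^k)\subset\Omega$, so each segment $[x^k,x^{k+1}]$ is admissible. Moreover, (1.2) and (2.2) give

$$f(x^k)-f(x^{k+1})\ge c\,\Delta(x^k),\qquad c=\min\{1,2-\alpha L_0\}>0.\tag{3.3}$$

**Theorem 2.** *Let $\Omega$ and the restriction of $f$ to $\Omega$ be tame, and let* (3.2) *hold. Then every trajectory of* (3.1) *satisfies $\sum_k|x^{k+1}-x^k|<\infty$ and converges to a Fritz John point of problem* (1.1).

This theorem is also proved in Appendix 1. Because (2.4) is a global inequality, it gives a bound on the length which does not deteriorate as the problem becomes degenerate.

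**Theorem 3.** *Let $n\ge2$ and $\alpha\le1/L$. Suppose that $f$ is a polynomial, that $\Omega$ lies in a ball of radius $R$, and that $\Omega=\{x:h_1(x)\ge0,\dots,h_l(x)\ge0\}$ for some polynomials $h_j$. Put $D=2+\deg f+\sum_j\deg h_j$. Then every trajectory of* (3.1) *satisfies*

$$\sum_{k=0}^\infty|x^{k+1}-x^k|\le8n^2(7D)^{n-1}R.\tag{3.4}$$

*The exponent $n-1$ cannot be reduced. For each integer $q\ge2$ there is such a problem, with $R=2\sqrt n$ and $D=2(n-1)q+2n+3$, and a starting point whose trajectory has length at least $q^{n-1}$ for every $\alpha\le1/L$.*

The proof is in Appendix 2. For unconstrained polynomial gradient flows, bounds of this order are due to D'Acunto and Kurdyka [11], and we adapt their comparison with a ridge and valley line.

By (3.4), at most $8n^2(7D)^{n-1}R/\varepsilon$ steps are longer than $\varepsilon$, whatever the coefficients of the polynomials. After any other step, (1.2) and (2.5) show that the Fritz John conditions hold with error at most $2\varepsilon/\alpha$ in the gradient and $\varepsilon^2/\alpha$ in complementarity. The descent inequality (3.3) alone would give a count of order $\varepsilon^{-2}$.

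## 4. A PROCESS WITH A MARGIN

The Fritz John conditions in Theorem 2 cannot be replaced by the Kuhn–Tucker conditions. Let $x=(\xi,y)$ and

$$Q=[-1,1]^2,\qquad f=y+\xi^2/2,\qquad g=-y^3,\qquad\alpha<1/6,\qquad x^0=(0.5,\,0.01).\tag{4.1}$$

The only minimum point is the origin. Consider a step $d=x^+-x$ from a point with $0<\xi\le0.5$ and $0<y\le0.01$. Since $|d|\le\alpha|\nabla f|$, the point $x^+$ is interior to $Q$, and (2.5) gives

$$d=-\alpha(\lambda_0\xi,\ \lambda_0-3\lambda_1y^2).$$

If $\lambda_0\le6y^2$, then $\lambda_1>0$, and the equality $F_1(x^+)=0$ gives $y^3=|d|^2/(2\alpha)-3y^2d_2\le7y^4$. This is impossible. Hence $\lambda_0>6y^2$, and

$$0<-d_1\le\alpha\lambda_0/2\le-d_2.$$

The coordinate $y$ stays positive by (1.2), so $\xi$ never falls below $0.49$. The numbers $\lambda_0$ are summable along the trajectory, and the multipliers $\lambda_1/\lambda_0$ tend to infinity. The process has jammed against the boundary.

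To prevent this, we keep the trajectory away from the boundary for as long as the objective function decreases appreciably. Let $x^0\in Q$ and $\eta_0>0$ satisfy $g_i(x^0)+\eta_0<0$ for all $i$. With the models formed at $x^k$, put

$$x^{k+1}=\operatorname{argmin}\{F_0(z):z\in Q,\ F_i(z)+\eta_k\le0,\ i=1,\dots,m\},\tag{4.2}$$

$$\eta_{k+1}=\begin{cases}\eta_k/2,&\text{if } f(x^k)-f(x^{k+1})\le\eta_k,\\ \eta_k,&\text{otherwise.}\end{cases}\tag{4.3}$$

Steps of the first kind are called *halving steps*. The auxiliary problem is again a projection onto an intersection of balls with $Q$. We denote any vector of its Lagrange multipliers by $p^k$.

Reducing a tolerance when progress is small is a classical precaution in methods of feasible directions [12]. Tightened constraints with prescribed levels are used in [5], and the regularity of almost all perturbed tame constraints is proved in [13]. The particular rule (4.3) is chosen to match the following version of the Łojasiewicz inequality, whose constants do not depend on the multipliers.

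Below, $N_K(x)$ is the normal cone to $K$ at $x$. An o-minimal structure is *polynomially bounded* if each of its functions of one variable grows at most like a power. This covers semialgebraic sets together with semialgebraic or restricted analytic functions.

**Lemma 1.** *Let $K$ be convex and compact, and let $f,g_1,\dots,g_m$ be continuously differentiable on a neighbourhood of $K$. Suppose that these data are definable in a polynomially bounded structure. For each $t^*$ there are $\varepsilon,\beta>0$ and $\theta\in[1/2,1)$ with the following property. If $x\in K$, $t=f(x)-t^*\in(0,\varepsilon)$, $p\in\mathbb R^m$ and $\nu\in N_K(x)\cup(-N_K(x))$, then*

$$\sum_i|p_ig_i(x)|\le\beta t\quad\Longrightarrow\quad\Bigl|\nabla f(x)+\sum_ip_i\nabla g_i(x)+\nu\Bigr|\ge t^\theta.\tag{4.4}$$

**Theorem 4.** *Let $Q$, and the restrictions of $f$ and $g_i$ to a neighbourhood of $Q$, be definable in a polynomially bounded structure. Let $\alpha<\min\{2/L_0,1/L_1,\dots,1/L_m\}$, and let $x^0,\eta_0$ be as above. Then the trajectory of* (4.2), (4.3) *is strictly admissible, has finite length and converges to a point $x^*$. There are infinitely many halving steps. There are also $C,\gamma>0$ such that, for all large $k$,*

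$$|x^k-x^*|\le Ck^{-\gamma},\tag{4.5}$$

*and the last halving step $j<k$ satisfies*

$$\operatorname{dist}\Bigl(-\nabla f(x^{j+1})-\sum_ip_i^j\nabla g_i(x^{j+1}),\,N_Q(x^{j+1})\Bigr)+\sum_ip_i^j|g_i(x^{j+1})|\le Ck^{-\gamma}.\tag{4.6}$$

Both statements are proved in Appendix 3.

The residual in (4.6) is not divided by the size of the multipliers. Thus $x^*$ satisfies the complementary approximate Kuhn–Tucker condition of [14]. In example (4.1) the origin is the only such point, so the process with a margin finds the solution. Exact multipliers at $x^*$ cannot be promised, since in this example there are none. The exponent $\gamma$ depends on the problem, and we do not estimate it.

## 5. OTHER INTERIOR APPROXIMATIONS

The derivation of (2.4) used only the strong convexity of the models and their accuracy from above. It therefore applies to other methods, and differentiability can be dropped.

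Let $f_i=u_i-v_i$, $i=0,\dots,m$, where $u_i$ is continuous on $Q$ and $v_i$ is convex on an open convex neighbourhood of $Q$. The choice $v_i=0$ is allowed. At $x^k$, choose subgradients $w_i^k\in\partial v_i(x^k)$ and continuous convex models $F_i^k$ such that

$$F_i^k(z)\le u_i(z)-v_i(x^k)-\langle w_i^k,z-x^k\rangle+\frac M2|z-x^k|^2\qquad\forall z\in Q,\tag{5.1}$$

where $M\ge0$ is fixed. Put

$$\hat x^k=\operatorname{argmin}\{F_0^k(z):z\in Q,\ F_i^k(z)\le0,\ i\ge1\},\qquad x^{k+1}=x^k+\tau_k(\hat x^k-x^k),\tag{5.2}$$

with arbitrary $\tau_k\in(0,1]$. The models are required to overestimate the functions at the new point:

$$f_i(x^{k+1})\le F_i^k(x^{k+1}),\qquad i=0,\dots,m.\tag{5.3}$$

**Theorem 5.** *Let $\Omega$, the restriction of $f$ to $\Omega$, and the functions $v_i$ be tame. Suppose that all the models $F_i^k$, $i=0,\dots,m$, are strongly convex with a common modulus $\mu>0$ and satisfy* (5.1) *and* (5.3)*. Then every trajectory of* (5.2) *with $x^0\in\Omega$ is admissible, has finite length, and hence converges.*

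The proof is at the end of Appendix 1. We mention three cases.

1. With $v_i=0$ we obtain interior approximation methods of the kind studied in [15]–[17], provided the curvatures of all the models lie between two positive constants. Condition (5.3) allows these curvatures to be found by trial.

2. A polynomial matrix inequality $\lambda_{\max}(G(x))\le0$ is covered, for small $\alpha$, by the model $\lambda_{\max}(G(x^k)+G'(x^k)(z-x^k))+|z-x^k|^2/(2\alpha)$.

3. If the $u_i$ are strongly convex, equality in (5.1) with $M=0$ and $\tau_k=1$ gives the convex–concave procedure with constraints [18]. Neither $u_i$ nor $v_i$ has to be differentiable. By comparison, the convergence theorem of [19] for a difference of convex functions assumes that one of the two has a locally Lipschitz gradient.

Strong convexity of the constraint models cannot be omitted, even when the model of the objective function is strongly convex. Let $Q=[-1,1]\times[0,1]$, $x=(\xi,y)$, $f=y$ and $g=-y^4$. At a point with $|\xi|\le0.6$ and $0<y\le0.01$, choose either sign and put

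$$d=(\pm y,-3y^2),\qquad p=\frac{2-9y^2}{2y^2-12y^3},\qquad a=y^2\sqrt{1-12y},\qquad b=-\frac{d+(0,\,1-4py^3)}{2pa}.$$

Direct calculation gives $\langle b,d\rangle=a$ and $|b|\le1$. The convex models

$$F_0(z)=f(z)+\tfrac12|z-x|^2,\qquad F_1(z)=g(x)+\langle\nabla g(x),z-x\rangle+\langle b,z-x\rangle^2$$

majorize $f$ and $g$, and satisfy (5.1) with $v_i=0$ and $M=14$. At $z=x+d$ we have $F_1=0$ and $\nabla F_0+p\nabla F_1=0$, so $x+d$ solves the auxiliary problem.

Start at $(0,\,0.01)$ and take $\tau_k=1$. Then $y_{k+1}=y_k-3y_k^2$, so $y_k\sim1/(3k)$ and $\sum_k y_k=\infty$. The signs can therefore be chosen so that $\xi_k$ crosses $[-1/2,1/2]$ infinitely often, and the trajectory has no limit. In this sense the roundness of the approximating sets in [1] takes the place of a constraint qualification.

## Appendix 1

We use a known consequence of the Kurdyka–Łojasiewicz inequality (see [10]) and recall its derivation.

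**Lemma 2.** *Let $K$ be a compact tame set, $f$ a continuous tame function on $K$, and $t^*\in f(K)$. There are $\varepsilon>0$ and a continuous concave function $\varphi$ on $[0,\varepsilon)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\varepsilon)$, such that*

$$\operatorname{dist}\bigl(x,\{z\in K:f(z)\le t^*+s\}\bigr)\le\varphi(f(x)-t^*)-\varphi(s)\tag{A1.1}$$

*whenever $x\in K$ and $0<s\le f(x)-t^*<\varepsilon$.*

*Proof.* Extend $f$ by $+\infty$ outside $K$, and let $\partial f$ be its limiting subdifferential. Apply the non-smooth Kurdyka–Łojasiewicz inequality [20], made uniform on the compact set $\{f=t^*\}$ as in [21, Lemma 6]. It provides $\varepsilon$ and $\varphi$ of the stated kind with

$$\varphi'(f(z)-t^*)\operatorname{dist}(0,\partial f(z))\ge1\qquad\text{if } t^*<f(z)<t^*+\varepsilon.\tag{A1.2}$$

Fix $\rho\in(0,1)$. Let $\bar z$ minimize

$$\varphi(\max\{f(z)-t^*,s\})+\rho|z-x|$$

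over the points $z\in K$ with $f(z)\le f(x)$. If $f(\bar z)>t^*+s$, then $\bar z$ is a local minimum point on $K$ of $\varphi(f-t^*)+\rho|\cdot-x|$. The sum rule then bounds the left-hand side of (A1.2) at $\bar z$ by $\rho$, a contradiction.

Hence $f(\bar z)\le t^*+s$. Comparison with $z=x$ gives $\rho|\bar z-x|\le\varphi(f(x)-t^*)-\varphi(s)$. Let $\rho\to1$. ∎

We apply Lemma 2 with $K=\Omega$. Let $x\in\Omega$ and $\omega=f(x)-t^*\in(0,\varepsilon)$, and write $\Delta=\Delta(x)$. If $\Delta\le\omega/2$, then (2.4), (A1.1) and concavity give

$$|x^+-x|\le\kappa[\varphi(\omega)-\varphi(\omega-\Delta)]\le\kappa\varphi'(\omega/2)\Delta.$$

If $\Delta>\omega/2$, then (2.2) gives $|x^+-x|\le\sqrt{2\alpha\Delta}\le2\Delta\sqrt{\alpha/\omega}$. In both cases

$$|x^+-x|\le\psi(\omega)\Delta(x),\qquad\psi(\omega)=\kappa\varphi'(\omega/2)+2\sqrt{\alpha/\omega}.\tag{A1.3}$$

The function $\psi$ is continuous, non-increasing and integrable on $(0,\varepsilon)$.

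*Proof of Theorem 1.* Since $F_i(x^+)\le0$, we have $dg_i(x(t))/dt\le-g_i(x(t))$ almost everywhere. Thus $g_i(x(t))\le g_i(x^0)e^{-t}\le0$, and the trajectory is admissible. Also

$$\frac d{dt}f(x(t))=\langle\nabla f(x),x^+-x\rangle\le-\Delta(x).$$

Therefore $f(x(t))$ decreases to some $t^*\in f(\Omega)$. Put $\omega(t)=f(x(t))-t^*$.

The inequality $\omega<\varepsilon$ holds after a finite time, and until then the speed is at most the diameter of $Q$. While $0<\omega<\varepsilon$, inequality (A1.3) gives $|\dot x|\le-\psi(\omega)\dot\omega$. This part of the trajectory therefore has length at most $\int_0^\varepsilon\psi(s)\,ds$. If $\omega$ reaches zero, then from that time on $\Delta=0$, and hence $\dot x=0$, almost everywhere.

The length is thus finite, and $x(t)$ has a limit $x^*\in\Omega$. Choose times $t_j\to\infty$ at which (2.1) holds and $\dot x(t_j)\to0$. Along a subsequence, the multipliers in (2.5) converge. Passing to the limit in (2.5) gives (1.4). ∎

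*Proof of Theorem 2.* By (3.3), the values $f(x^k)$ decrease to some $t^*\in f(\Omega)$. Put $\omega_k=f(x^k)-t^*$. If $\omega_k=0$, then (2.2) and (3.3) show that the trajectory is constant from $x^k$ on. If $0<\omega_k<\varepsilon$, then (3.3) and (A1.3) give

$$|x^{k+1}-x^k|\le\frac1c\,\psi(\omega_k)(\omega_k-\omega_{k+1})\le\frac1c\int_{\omega_{k+1}}^{\omega_k}\psi(s)\,ds.\tag{A1.4}$$

Summation shows that the length is finite. Passing to the limit in (2.5) along a subsequence again gives (1.4). ∎

*Proof of Theorem 5.* Suppose that $x^k\in\Omega$. By (5.1), $F_i^k(x^k)\le f_i(x^k)$. So $x^k$ is admissible in the auxiliary problem, and

$$\Delta_k:=f(x^k)-F_0^k(\hat x^k)\ge\frac\mu2|\hat x^k-x^k|^2.$$

Convexity of the models and (5.3) give $x^{k+1}\in\Omega$ and $f(x^k)-f(x^{k+1})\ge\tau_k\Delta_k$. Define $t^*$ and $\omega_k$ as before.

We adjoin the subgradients as variables, a device familiar from the analysis of differences of convex functions [22]. The set

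$$K=\{(z,w_0,\dots,w_m):z\in\Omega,\ w_i\in\partial v_i(z)\}$$

is compact and tame, and we regard $f(z)$ as a function on it. Let $(z,w)\in K$ be at distance $\rho$ from $(x^k,w^k)$. From (5.1) and the inequality $v_i(x^k)\ge v_i(z)+\langle w_i,x^k-z\rangle$ we obtain

$$F_i^k(z)\le f_i(z)+\langle w_i-w_i^k,z-x^k\rangle+\frac M2|z-x^k|^2\le f_i(z)+\frac{M+1}2\rho^2.$$

As in Section 2, the function $\max\{F_0^k-F_0^k(\hat x^k),F_1^k,\dots,F_m^k\}$ is at least $\mu|z-\hat x^k|^2/2$ on $Q$. Consequently, if $f(z)\le f(x^k)-\Delta_k$, then

$$|\hat x^k-x^k|\le\kappa_1\rho,\qquad\kappa_1=1+\sqrt{(M+1)/\mu}.$$

Apply Lemma 2 to $K$ and repeat the derivation of (A1.3), with $\kappa_1$ and $1/\mu$ in place of $\kappa$ and $\alpha$. For $0<\omega_k<\varepsilon$ this gives $|\hat x^k-x^k|\le\psi(\omega_k)\Delta_k$. Multiplying by $\tau_k$, we obtain (A1.4) with $c=1$. If $\omega_k=0$, the trajectory is constant from $x^k$ on. Summation completes the proof. ∎

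## Appendix 2

*Proof of Theorem 3.* Since $\alpha\le1/L$, we have $f(x^{k+1})\le f(x^k)-\Delta(x^k)$ and $\kappa\le1+\sqrt2$. In view of (2.4), it suffices to show that, for every $N$,

$$\sum_{k<N}\operatorname{dist}\bigl(x^k,\Omega(f(x^{k+1}))\bigr)\le3n^2(7D)^{n-1}R.\tag{A2.1}$$

We use Bézout's inequality in the following form: a square polynomial system has at most as many non-singular real solutions as the product of its degrees.

*Smoothing.* Place the origin at the centre of the ball and put $h_0=R^2-|x|^2$. For $\varepsilon>0$ let

$$U=\{x:h_j(x)>-\varepsilon,\ j=0,\dots,l\},\qquad H=\prod_{j=0}^l(h_j+\varepsilon),\qquad\Phi=f+\langle a,x\rangle+\frac{\varepsilon^{l+2}}H.$$

The open set $U$ lies in the ball of radius $R'=\sqrt{R^2+\varepsilon}$, and $\Phi\to+\infty$ at its boundary. The sets $U(t)=\{x\in U:\Phi(x)\le t\}$ are therefore compact.

By Sard's theorem we can choose $a$, with $|a|R'\le\varepsilon$, so that all critical points of $\Phi$ in $U$ are non-degenerate. We have $\nabla\Phi=A/H^2$, where the polynomial vector $A$ has degree at most $2D$. Hence $\Phi$ has at most $(2D)^n$ critical points. Note also that

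$$\Phi\ge f-\varepsilon\ \text{ on }U,\qquad\Phi\le f+2\varepsilon\ \text{ on }\Omega.\tag{A2.2}$$

For a regular value $t>\min\Phi$, let $\sigma(t)$ be the minimum of $|\nabla\Phi|$ on $\{\Phi=t\}$. For a critical value $t>\min\Phi$, let $r_t$ be the maximum on $U(t)$ of the distance to $\{\Phi<t\}$.

*Regular values.* On the part of $U$ where $\nabla\Phi\ne0$, put $W=\ln|\nabla\Phi|^2+\langle b,x\rangle$. Here $b$ is a regular value of the map

$$(x,\lambda)\mapsto\lambda\nabla\Phi-\nabla\ln|\nabla\Phi|^2,$$

and it can be taken arbitrarily small. The equations $\nabla W=\lambda\nabla\Phi$ then have full rank. Eliminating $\lambda$, we obtain a smooth curve $\Gamma\subset U$, possibly disconnected.

We have $\nabla W=B/(H|A|^2)$, where

$$B=H\nabla|A|^2-4|A|^2\nabla H+H|A|^2b,\qquad\deg B\le5D.$$

Where $A_j\ne0$, the curve $\Gamma$ is given by the $n-1$ equations $B_iA_j-B_jA_i=0$, $i\ne j$. They have independent differentials and degree at most $7D$.

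Almost every hyperplane $x_i=\text{const}$ meets $\Gamma$ transversally. Summing over the $n$ choices of $j$, it does so in at most $n(7D)^{n-1}$ points. Integration over these hyperplanes gives

$$\operatorname{length}\Gamma\le\sum_{i=1}^n\int_\Gamma|dx_i|\le2n^2(7D)^{n-1}R'.$$

A minimum point of $W$ on a regular level $\{\Phi=t\}$ belongs to $\Gamma$, and $|\nabla\Phi|\le e^{|b|R'}\sigma(t)$ there. The change of variables $t=\Phi(x)$ on $\Gamma$ therefore gives

$$\operatorname{length}\Gamma\ge\int_\Gamma\frac{|d\Phi|}{|\nabla\Phi|}\ge e^{-|b|R'}\int_{\min\Phi}^\infty\frac{dt}{\sigma(t)}.$$

Letting $b\to0$, we conclude that

$$\int_{\min\Phi}^\infty\frac{dt}{\sigma(t)}\le2n^2(7D)^{n-1}R'.\tag{A2.3}$$

*Critical values.* Let $r_t$ be attained at $z_t\in U(t)$. For critical values $s<t$ we have $z_s\in\{\Phi<t\}$, so $|z_t-z_s|\ge r_t$. The points $z_t$ with $r_t\ge r$ are thus $r$-separated. For $0<r\le2R'$, a comparison of volumes shows that there are at most $(4R'/r)^n$ of them. The $j$th largest of the numbers $r_t$ is consequently at most $4R'j^{-1/n}$. Since $n\ge2$,

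$$\sum_tr_t\le4R'\sum_{j\le(2D)^n}j^{-1/n}\le8(2D)^{n-1}R'.\tag{A2.4}$$

*Summation.* For $\min\Phi\le t'\le t''$ and $x\in U(t'')$, we claim that

$$\operatorname{dist}(x,U(t'))\le\int_{t'}^{t''}\frac{dt}{\sigma(t)}+\sum_{t'<t\le t''}r_t.\tag{A2.5}$$

Indeed, from a regular level we follow the antigradient until we reach the level $t'$ or the next critical level. The length of this arc is bounded by the corresponding part of the integral, so the arc has an end point. From a critical level $t>t'$ we move into $\{\Phi<t\}$ by a displacement exceeding $r_t$ by an arbitrarily small amount at most. Each critical value is used at most once, which proves (A2.5).

Put $t_k=f(x^k)+2\varepsilon$. These numbers are non-increasing, and $x^k\in U(t_k)$ by (A2.2). Inequalities (A2.3)–(A2.5) yield

$$\sum_{k<N}\operatorname{dist}(x^k,U(t_{k+1}))\le3n^2(7D)^{n-1}R'.$$

Again by (A2.2), the set $U(t_{k+1})$ is contained in

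$$\{x:h_j(x)\ge-\varepsilon,\ j=0,\dots,l,\ \ f(x)\le f(x^{k+1})+3\varepsilon\}.$$

As $\varepsilon\to0$, these compact sets decrease to $\Omega(f(x^{k+1}))$. Passing to the limit gives (A2.1), and hence (3.4).

*The lower bound.* Let $T_q$ be the Chebyshev polynomial of degree $q$. Take $Q=[-1,1]\times[-2,2]^{n-1}$, $f=x_1$, $x^0=(1,\dots,1)$, and the constraints

$$\pm\bigl(x_{i+1}-T_q(x_i)\bigr)\le\delta,\qquad i=1,\dots,n-1.$$

The values of $R$ and $D$ are as stated. Since $T_q\circ T_r=T_{qr}$, we can choose $\delta>0$ so small that $|x_i-T_{q^{i-1}}(x_1)|\le1/2$ on $\Omega$ for all $i$. The bounds $|x_i|\le2$ are then inactive.

At a Fritz John point, at most one constraint of each pair is active. Reading (1.4) in the coordinates $n,n-1,\dots,2$ shows that all the constraint multipliers vanish. Hence $\lambda_0=1$ and $x_1=-1$.

By Theorem 2, the polygonal trajectory, completed by its limit, is a path in $\Omega$ from $x_1=1$ to $x_1=-1$. Along it, $x_1$ passes in order through the $q^{n-1}+1$ points where $T_{q^{n-1}}=\pm1$. At these moments $x_n$ is alternately at least $1/2$ and at most $-1/2$. The length is therefore at least $q^{n-1}$. ∎

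## Appendix 3

We use the following properties of polynomially bounded structures [8, Sections 4 and 5].

- A definable family of non-empty sets has a definable selection.
- A definable function $u(t)$ is continuously differentiable for small $t>0$. Either it vanishes for all small $t>0$, or $u(t)\sim at^r$ with $a\ne0$ and $tu'(t)/u(t)\to r$ as $t\to0$.
- In a definable family of such functions, only finitely many exponents $r$ occur.

*Proof of Lemma 1.* For $t,\beta\in(0,1)$, let $E(t,\beta)$ be the set of triples $(x,p,\nu)$ with

$$x\in K,\qquad f(x)=t^*+t,\qquad\nu\in N_K(x)\cup(-N_K(x)),\qquad\sum_i|p_ig_i(x)|\le\beta t.$$

If for some $\beta$ this set is empty for all small $t$, there is nothing to prove. Otherwise o-minimality shows that, for each $\beta$, it is non-empty for all small $t$.

Let $\rho(t,\beta)$ be the infimum of $|\nabla f+\sum_ip_i\nabla g_i+\nu|$ on $E(t,\beta)$. Select, definably in $(t,\beta)$, a triple at which this norm is at most $\rho(t,\beta)+t$.

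The exponents of the functions $t\mapsto g_i(x(t,\beta))$ belong to a finite set independent of $\beta$. Choose $r>1$ greater than all their absolute values. Now fix $\beta=1/(2r)$ and omit it from the notation. For small $t$,

$$\Bigl|\frac d{dt}g_i(x(t))\Bigr|\le\frac rt\,|g_i(x(t))|.$$

The bounded curve $x(t)$ has a limit as $t\to0$, and each non-constant coordinate approaches its limit like a positive power of $t$. Hence $|x'(t)|\le t^{s-1}$ for some $s\in(0,1/2)$ and all small $t$. Moreover, $\langle\nu(t),x'(t)\rangle=0$, because the function $\tau\mapsto\langle\nu(t),x(\tau)\rangle$ has an extremum at $\tau=t$.

Differentiating the identity $f(x(t))=t^*+t$, we find

$$1=\Bigl\langle\nabla f+\sum_ip_i\nabla g_i+\nu,\,x'\Bigr\rangle-\sum_ip_i\frac d{dt}g_i(x(t))\le(\rho(t)+t)\,t^{s-1}+\frac12.$$

Thus $\rho(t)\ge t^{1-s}/2-t\ge t^{1-s/2}$ for small $t$. This is (4.4) with $\theta=1-s/2$. ∎

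*Proof of Theorem 4.* We write $C$ for constants independent of $k$, and put

$$d^k=x^{k+1}-x^k,\qquad\delta_k=f(x^k)-f(x^{k+1}),\qquad P_k=1+\sum_ip_i^k.$$

*Relations for one step.* We have $g_i(x^k)+\eta_k<0$ for all $k$. Indeed, if $d^k\ne0$, then (1.2) and $\alpha<1/L_i$ give $g_i(x^{k+1})+\eta_k<0$. If $d^k=0$, the same inequality is inherited from $x^k$. Thus (4.2) satisfies Slater's condition at $z=x^k$, and $p^k$ exists.

The function $F_0+\sum_ip_i^k(F_i+\eta_k)$ is strongly convex with modulus $P_k/\alpha$. Its minimum on $Q$ is $F_0(x^{k+1})$, attained at $x^{k+1}$, and its value at $x^k$ is at most $f(x^k)$. The predicted decrease is therefore at least $P_k|d^k|^2/(2\alpha)$. Applying (3.3) to the tightened constraints, we obtain

$$\frac c{2\alpha}P_k|d^k|^2\le\delta_k.\tag{A3.1}$$

The optimality condition for (4.2) is

$$\nu^k:=-\nabla f(x^k)-\sum_ip_i^k\nabla g_i(x^k)-\frac{P_k}\alpha d^k\in N_Q(x^{k+1}).$$

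It follows that

$$r_k:=\Bigl|\nabla f(x^{k+1})+\sum_ip_i^k\nabla g_i(x^{k+1})+\nu^k\Bigr|\le(L+1/\alpha)P_k|d^k|.\tag{A3.2}$$

Complementarity and (1.2) give

$$|g_i(x^{k+1})+\eta_k|\le|d^k|^2/\alpha\qquad\text{if }p_i^k>0.\tag{A3.3}$$

Put $s_k=\sum_ip_i^k|g_i(x^{k+1})|$. Combining (A3.1)–(A3.3), we have

$$r_k^2+s_k\le CP_k(\delta_k+\eta_k).\tag{A3.4}$$

*Decrease of the margin.* Let $t^*=\lim f(x^k)$ and $\omega_k=f(x^k)-t^*$. A given margin $\eta$ is used in at most $1+\omega_0/\eta\le(\eta_0+\omega_0)/\eta$ steps. Summing over the margins $\eta_0,\eta_0/2,\dots,\eta_k$ gives

$$\eta_k\le\frac{2(\eta_0+\omega_0)}{k+1}.\tag{A3.5}$$

In particular, there are infinitely many halving steps.

*Length of the trajectory.* Apply Lemma 1 with $K=Q$ at the point $x^{k+1}$. For large $k$, either $\beta\omega_{k+1}\le s_k$ or $\omega_{k+1}^\theta\le r_k$. Since $2\theta\ge1$ and eventually $\omega_k\le1$, inequality (A3.4) gives

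$$\omega_{k+1}^{2\theta}\le CP_k(\delta_k+\eta_k).\tag{A3.6}$$

Consider a step with large $k$ which is not a halving step, so that $\delta_k>\eta_k$. If $\omega_{k+1}\ge\omega_k/2$, then (A3.6) gives $\omega_k^{2\theta}\le CP_k\delta_k$. If $\omega_{k+1}<\omega_k/2$, the same inequality holds because $\omega_k^{2\theta}\le\omega_k<2\delta_k$. Hence, by (A3.1),

$$|d^k|\le\frac{C\delta_k}{\sqrt{P_k\delta_k}}\le C\,\frac{\omega_k-\omega_{k+1}}{\omega_k^\theta}\le C\int_{\omega_{k+1}}^{\omega_k}t^{-\theta}\,dt.$$

At a halving step, (A3.1) gives $|d^k|\le C\sqrt{\eta_k}$, and the margins at successive halving steps form a geometric progression. Thus, for large $k$,

$$\sum_{j\ge k}|d^j|\le C\bigl(\omega_k^{1-\theta}+\sqrt{\eta_k}\bigr).\tag{A3.7}$$

The trajectory has finite length and a limit $x^*$.

*Growth of the multipliers.* We apply Lemma 1 a second time, on $K=Q\times[0,\eta_0]$. The objective function is now $(x,\eta)\mapsto\eta$, the constraint functions are $g_i(x)+\eta$, and $t^*=0$. Let $\beta_1,\theta_1$ be the resulting constants.

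At a halving step with $P_k\ge2$, take the point $(x^{k+1},\eta_k)$, the multipliers $-p_i^k/(P_k-1)$, and the vector $(-\nu^k/(P_k-1),0)$ in the role of $\nu$. The $\eta$-component of the vector in (4.4) is zero. By (A3.2), the norm of its $x$-component is at most

$$\frac{r_k+|\nabla f(x^{k+1})|}{P_k-1}\le C\Bigl(|d^k|+\frac1{P_k}\Bigr).$$

By (A3.1) and (A3.3), the sum on the left of (4.4) is at most $|d^k|^2/\alpha\le C\eta_k/P_k$. This does not exceed $\beta_1\eta_k$ once $P_k$ is larger than a fixed constant. In that case, for large $k$, the lemma gives

$$\eta_k^{\theta_1}\le C\Bigl(\sqrt{\eta_k/P_k}+\frac1{P_k}\Bigr)\le C\Bigl(\eta_k+\frac1{P_k}\Bigr).$$

Since $\theta_1<1$ and $\eta_k\to0$, it follows that $P_k\le C\eta_k^{-\theta_1}$. The same bound is immediate when $P_k$ is below the fixed constant.

At every late halving step $j$, inequalities (A3.4) and (A3.6) now give

$$r_j^2+s_j+\omega_{j+1}^{2\theta}\le C\eta_j^{1-\theta_1}.\tag{A3.8}$$

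If $j$ is the last halving step before $k$, then $\eta_j=2\eta_k$ and $\omega_k\le\omega_{j+1}$. Substituting (A3.5) into (A3.8) proves (4.6) and bounds $\omega_k$ by a negative power of $k$. Inequality (A3.7) then gives (4.5), after $\gamma$ is reduced if necessary. ∎
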